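\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{coro}[theo]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rdm}{\mathfrak{R}}

\begin{document}

\title{The Worst-class Error of Boosting:\\ A Counterexample and a Short Proof of the Sharp Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Saito, Matsuo, Uchida and Suehiro, according to which class-weighted boosting has training worst-class error below $1-\theta$. We cannot give a simpler proof of that statement at full strength, because it is false. For example, there is a six-class task that meets its assumptions with a target error of 90\%, although every classifier has a worst-class error of 100\%. We give a counterexample for every $\theta\in(0,1)$ and every weak-learning edge $\gamma\in(0,1/2)$. We then show, in a few lines, that the assumptions used at the start of the original proof give the bound $(1+1/\gamma)(1-\theta)$, and that they give nothing better. The same lines yield $1-\theta$ under an extra assumption made inside the original proof. We also correct the generalization bound.
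\end{abstract}

\section{Introduction}
\label{sec:intro}

A vote can fail on a class even if most of its voters do well on that class. Consider a toy problem with six classes and five points, where each point occurs in the sample once with each label. For $j=1,\ldots,6$, let $g_j$ map the five points bijectively onto the labels other than $j$. Then $g_j$ has an error of 100\% on class $j$ and 80\% on every other class. Thus, on each class, five of the six hypotheses have an error below 90\%. However, every classifier on five points omits some label, and its error on that class is 100\%.

The quantity at issue is the training worst-class error
\[
\hat U_S(h)=\max_{k\in[K]}\hat R_{S_k}(h),
\]
where $\hat R_{S_k}(h)$ is the error rate of $h$ on the training instances of class $k$. Saito et al.~\cite{saito} propose a boosting algorithm that reweights the classes for $T$ rounds and returns a majority vote $\bar h$. Their Theorem~1 assumes weak learnability with edge $\gamma$ and regret at most $\gamma T/2$. It asserts that, with probability at least $1-\delta$,
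\begin{equation}
\label{eq:claim}
\hat U_S(\bar h)<1-\theta .
\end{equation}

The toy problem contradicts this with $\theta=0.1$ and $\gamma=1/3$. Under class weights $\bm w$, the error of $g_j$ is $(4+w_j)/5$. A minimizer therefore misses the target on just one class, whose weight is at most $1/6=1/2-\gamma$. The algorithm raises the weight of that class, so it uses each $g_j$ once in every six rounds. If $6$ divides $T$, the regret is at most $T-5T/6=\gamma T/2$. Yet no classifier satisfies Eq.~\eqref{eq:claim}.

The results of this paper are the following.
\begin{itemize}
\item We give a short direct proof of the bound $(1+1/\gamma)(1-\theta)$ for the unchanged algorithm. It also proves Eq.~\eqref{eq:claim} under the extra assumption in the original proof (Theorem~\ref{theo:train}).
\item We obtain a generalization bound from the same pointwise inequality (Theorem~\ref{theo:gen}).
\item We disprove Eq.~\eqref{eq:claim} for all $\theta\in(0,1)$ and $\gamma\in(0,1/2)$, with i.i.d.\ data, noiseless labels and a weak learner that never fails (Theorem~\ref{theo:false}).
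\item We show that the factor $1+1/\gamma$ is optimal under the assumptions of Theorem~\ref{theo:train} (Theorem~\ref{theo:sharp}).
\end{itemize}

\section{Related work}

\subsection{Class-wise error}
Reweighting classes or groups is a common way to control the largest of their errors. Pethick et al.~\cite{pethick} use it in adversarial training. Diana et al.~\cite{diana} use it to obtain a randomized classifier with nearly minimax group error, and Larsen et al.~\cite{larsen} study the cost of making such classifiers deterministic. Class-wise Rademacher bounds combined by a union bound, which we use in Theorem~\ref{theo:gen}, appear for example in Xu et al.~\cite{xu}.

\subsection{Boosting}
The derivation of boosting from a regret bound is due to Freund and Schapire~\cite{fs}, and \cite{saito} follows the presentation of Hazan~\cite{hazan}. In that setting the weights are on instances, and a vote is correct on an instance whenever most voters are. The corresponding statement for classes is what fails in the toy problem.

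The closest valid arguments come from collaborative PAC learning, introduced by Blum et al.~\cite{blum}. Nguyen and Zakynthinou~\cite[Sec.~3]{nz} use the fact that if 60\% of the voters have error at most $e$ on a distribution, then the vote has error at most $6e$. Chen et al.~\cite[Sec.~2]{czz} use a similar lemma for plurality votes. Our proof of Theorem~\ref{theo:train} joins the regret step of~\cite{fs} to this counting argument, and the factor $6$ is the case $\gamma=1/5$. Neither step is ours. What we add is their application to the algorithm of~\cite{saito}, the counterexample and the matching lower bound. We know of no earlier correction of~\cite{saito}.

\section{Preliminaries}
Let $H$ be a set of functions from an instance space $X$ to $[K]=\{1,\ldots,K\}$. For a labeled sample $S$, let $S_k$ be the multiset of its instances with label $k$, and let $n_k=|S_k|$. With $I$ the indicator function, put
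\[
\hat R_{S_k}(h)=\frac1{n_k}\sum_{x\in S_k}I(h(x)\ne k),
\]
and set this to $0$ if $n_k=0$. For a distribution $D$ with class-conditional distributions $D_k$, put $R_{D_k}(h)=\mathbb P_{x\sim D_k}[h(x)\ne k]$ and $U_D(h)=\max_kR_{D_k}(h)$.

For $\theta\in[0,1)$, write $\eps=1-\theta$ and
\[
\ell_k^\theta(h)=I\bigl(\hat R_{S_k}(h)\ge\eps\bigr),\qquad
\bm\ell^\theta=(\ell^\theta_1,\ldots,\ell^\theta_K).
\]
The majority vote $\bar h(x)$ is a most frequent label among $h_1(x),\ldots,h_T(x)$. The probability simplex on $[K]$ is $\Delta_K$.

\section{Class-weighted boosting}

\subsection{Boosting algorithm}
Algorithm~1 of~\cite{saito}, which we call \emph{the algorithm}, has a step size $\eta>0$ and starts from the uniform $\bm w_1\in\Delta_K$. Round $t$ has three steps.
\begin{enumerate}
\item The weak learner returns $h_t\in H$ minimizing the weighted error $\sum_kw_{t,k}\hat R_{S_k}(h)$.
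\item The feedback is $\bm r_t=\bm 1-\bm\ell^\theta(h_t)$.
\item The weights become $w_{t+1,k}\propto w_{t,k}e^{-\eta r_{t,k}}$.
\end{enumerate}
After $T$ rounds the output is $\bar h$. Unrolling the update gives
\begin{equation}
\label{eq:weights}
w_{t,k}\propto e^{\eta c_{t,k}},\qquad c_{t,k}=\sum_{u<t}\ell_k^\theta(h_u).
\end{equation}
The regret is
\[
\mathrm{Regret}=\sum_{t=1}^T\bm w_t\cdot\bm r_t-\min_{k\in[K]}\sum_{t=1}^Tr_{t,k}.
\]
This agrees with the definition in~\cite{saito}, because a linear function on $\Delta_K$ is minimized at a vertex.

\subsection{Weak learnability}
Two inequalities serve as the weak-learning condition in~\cite{saito}:
\begin{align}
\textstyle\frac1K\sum_k\ell_k^\theta(h)&\le1/2-\gamma,\label{eq:unweighted}\\
\bm w\cdot\bm\ell^\theta(h)&\le1/2-\gamma.\label{eq:weighted}
\end{align}
Their Definition~1 requires Eq.~\eqref{eq:unweighted} with high probability under all class priors. Their proof begins by reading this as Eq.~\eqref{eq:weighted} for the current weights. We adopt that reading.

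\begin{defi}[weak learning]
\label{def:weak}
For $\gamma>0$, the algorithm satisfies the $(\gamma,\delta/T,\theta)$-weak-learning condition if, for each $t\in[T]$,
\[
\mathbb P\bigl[\bm w_t\cdot\bm\ell^\theta(h_t)>1/2-\gamma\bigr]\le\delta/T .
\]
\end{defi}

Eq.~\eqref{eq:unweighted} alone gives no guarantee. Suppose the only hypothesis errs on all of class $1$ and nowhere else. Then Eq.~\eqref{eq:unweighted} holds for large $K$, and the regret is $\sum_t(1-w_{t,1})\le(K-1)/(1-e^{-\eta})$ for every $T$, but $\hat U_S(\bar h)=1$. The examples in Section~\ref{sec:examples} satisfy both inequalities, so they do not depend on this distinction.

\subsection{The extra assumption}
Partway through, the proof in~\cite{saito} assumes that, for each class $k$,
\begin{equation}
\label{eq:extra}
\ell_k^\theta(\bar h)=1\ \Longrightarrow\ \sum_{t=1}^T\ell_k^\theta(h_t)>\frac T2 .
\end{equation}
This is not among the hypotheses of their theorem, and it does not follow from them. In the toy problem the sum is $T/6$ for every class.

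\section{Theoretical analysis}

\subsection{Guarantee of training worst-class error}
The following theorem allows any tie-breaking rule, and it does not require $h_t$ to be an exact minimizer.

\begin{theo}
\label{theo:train}
Assume the $(\gamma,\delta/T,\theta)$-weak-learning condition and $\mathrm{Regret}\le\gamma T/2$. With probability at least $1-\delta$,
\[
\hat U_S(\bar h)<\Bigl(1+\frac1\gamma\Bigr)(1-\theta).
\]
On the same event, if Eq.~\eqref{eq:extra} holds for all $k$, then $\hat U_S(\bar h)<1-\theta$.
\end{theo}

\begin{proof}
By the union bound, with probability at least $1-\delta$ we have $\bm w_t\cdot\bm r_t\ge1/2+\gamma$ for all $t$. For each class $k$, the set $G_k=\{t:\hat R_{S_k}(h_t)<1-\theta\}$ then satisfies
\[
|G_k|=\sum_tr_{t,k}\ge\sum_t\bm w_t\cdot\bm r_t-\frac{\gamma T}2\ge(1+\gamma)\frac T2 .
\]
If $\bar h(x)\ne k$, then $k$ receives at most $T/2\le|G_k|/(1+\gamma)$ votes, so at least a fraction $\gamma/(1+\gamma)$ of the voters in $G_k$ do not vote for $k$. Hence, for every $x\in X$,
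\begin{equation}
\label{eq:pointwise}
I(\bar h(x)\ne k)\le\frac{1+1/\gamma}{|G_k|}\sum_{t\in G_k}I(h_t(x)\ne k).
\end{equation}
Averaging over $x\in S_k$ proves the first claim. The second follows from $|G_k|>T/2$.
\end{proof}

The proof treats one class at a time. It needs neither the set of failed classes, nor the comparison weights on that set, nor the contradiction used in~\cite{saito}. It also shows that, on this event, assuming Eq.~\eqref{eq:extra} is equivalent to assuming Eq.~\eqref{eq:claim}.

The original target can be reached without Eq.~\eqref{eq:extra} by asking more of the weak learner.

\begin{coro}
Run the algorithm with $\theta'=(1+\gamma\theta)/(1+\gamma)$ in place of $\theta$. If the assumptions of Theorem~\ref{theo:train} hold for $\theta'$, then $\hat U_S(\bar h)<1-\theta$ with probability at least $1-\delta$.
\end{coro}
\noindent This holds because $(1+1/\gamma)(1-\theta')=1-\theta$.

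\subsection{Generalization bound}
For a family $L$ of functions $X\to[0,1]$ and a sample $V=(x_1,\ldots,x_m)$, the empirical Rademacher complexity is
\[
\Rdm_V(L)=\frac1m\,\mathbb E_{\bm\sigma}\Bigl[\sup_{f\in L}\sum_{i=1}^m\sigma_if(x_i)\Bigr],
\]
where the $\sigma_i$ are independent uniform signs. We use the following standard result~\cite[Theorem~3.3]{mohri}. If $V$ is i.i.d., then with probability at least $1-\delta'$, every $f\in L$ satisfies
\begin{equation}
\label{eq:rad}
\mathbb Ef\le\frac1m\sum_{i=1}^mf(x_i)+2\Rdm_V(L)+3\sqrt{\frac{\ln(2/\delta')}{2m}} .
\end{equation}
Put $L_k=\{x\mapsto I(h(x)\ne k):h\in H\}$ and
\[
\xi_k=2\Rdm_{S_k}(L_k)+3\sqrt{\frac{\ln(2K/\delta')}{2n_k}},
\]
with $\xi_k=\infty$ if $n_k=0$.

\begin{theo}
\label{theo:gen}
Let $S$ be drawn i.i.d.\ from $D$. Under the assumptions of Theorem~\ref{theo:train}, with probability at least $1-\delta-\delta'$, every class $k$ satisfies
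\[
R_{D_k}(\bar h)<\Bigl(1+\frac1\gamma\Bigr)(1-\theta+\xi_k).
\]
In particular, this bounds $U_D(\bar h)$ when $k$ is the worst class.
\end{theo}

\begin{proof}
Given the labels, $S_k$ is i.i.d.\ from $D_k$. Apply Eq.~\eqref{eq:rad} to $L_k$ with failure probability $\delta'/K$ for each nonempty class. With probability at least $1-\delta'$, we get $R_{D_k}(h_t)<1-\theta+\xi_k$ for all $k$ and all $t\in G_k$. On the event of Theorem~\ref{theo:train}, take the expectation of Eq.~\eqref{eq:pointwise} over $x\sim D_k$.
\end{proof}

The qualitative conclusion of~\cite{saito} therefore survives: the bound involves the class sizes, and not the ratio between them.

\section{Counterexamples}
\label{sec:examples}

\subsection{Failure of the original bound}
The toy problem has a fixed sample and conflicting labels. The next theorem removes both features. Its weak learner succeeds on every correctly labeled sample, and hence for all class priors, all instance distributions and all sample sizes.

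\begin{theo}
\label{theo:false}
Let $\theta\in(0,1)$ and $\gamma\in(0,1/2)$. There are a finite set $X$ with deterministic labels in some $[K]$, a finite $H$, a learner $\mathcal A$, a distribution $D$ and a number $p>1-\theta$ with the following properties.
\begin{enumerate}
\item[(a)] For every correctly labeled sample $S$ and every $\bm w\in\Delta_K$, the hypothesis $\mathcal A(S,\bm w)\in H$ satisfies Eqs.~\eqref{eq:unweighted} and~\eqref{eq:weighted}.
\item[(b)] Fix $\eta_0>0$ and draw $S\sim D^n$. With probability tending to $1$ as $n\to\infty$, the following holds for all $T\ge K$ and $\eta\ge\eta_0$. Each $h_t=\mathcal A(S,\bm w_t)$ minimizes the weighted error over $H$, the regret is at most $\gamma T/2$, and every classifier of the form $f(x)=\varphi(h_1(x),\ldots,h_T(x))$ satisfies
\[
\hat U_S(f)>1-\theta,\qquad U_D(f)\ge p .
\]
\end{enumerate}
\end{theo}

\begin{proof}
\emph{Construction.} Choose an integer $K\ge4/\gamma$ with $1/K\le1/2-\gamma$, and then rationals $p,s$ with
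\[
(1-1/K)p<s<\eps<p<1 .
\]
Choose a positive integer $M$ such that $sM$ and $pM/(K-1)$ are integers. Let $X=[K]\times[M]$, give $(k,z)$ the label $k$, and let $D$ be uniform on these labeled points. Fix disjoint sets $Z_1,\ldots,Z_{K-1}\subset[M]$, each of size $pM/(K-1)$. For $j\in[K]$, with residues taken in $[K]$, put
\[
g_j(k,z)=\begin{cases}(j+i)\bmod K&\text{if }z\in Z_i,\\ k&\text{if }z\notin\bigcup_iZ_i.\end{cases}
\]
Then $R_{D_j}(g_j)=p$, and for $k\ne j$,
\[
R_{D_k}(g_j)=q:=\Bigl(1-\frac1{K-1}\Bigr)p<\eps .
\]
Let $F$ consist of all classifiers that err on exactly $sM$ points of each class, and let $H=\{g_1,\ldots,g_K\}\cup F$.

\emph{The weak learner.} The learner $\mathcal A$ computes a minimizer of the weighted error over $H$, and returns it if it satisfies Eqs.~\eqref{eq:unweighted} and~\eqref{eq:weighted}. Otherwise it returns a member of $F$ that errs, in each class, on the $sM$ points least frequent in $S$. All class-wise training errors of this member are at most $s<\eps$. This proves (a).

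\emph{The run.} Choose $\tau>0$ such that $2\tau$ is smaller than each of
\[
p-\eps,\quad \eps-q,\quad s-\Bigl(1-\frac1K\Bigr)p,\quad\frac{(p-q)(1-e^{-\eta_0})}K .
\]
Since $X$ is finite, the law of large numbers shows that, with probability tending to $1$, we have $|\hat R_{S_k}(f)-R_{D_k}(f)|\le\tau$ for all $k$ and all $f:X\to[K]$. We work on this event. In particular, $\ell_k^\theta(g_j)=I(k=j)$.

The weighted population error of $g_j$ is $q+(p-q)w_j$. For a lightest class $j$, this is at most $q+(p-q)/K=(1-1/K)p$. Each member of $F$ has weighted population error $s$. By the choice of $\tau$, every empirical minimizer is therefore some $g_j$.

We show by induction that each round returns a minimizer $g_j$ that has been used least often so far. If this holds before round $t$, then $c_{t,j}$ is the number of uses of $g_j$, and these counts differ by at most one. Suppose $c_{t,j}>c_{t,i}$. By Eq.~\eqref{eq:weights}, class $j$ has the largest weight, and
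\[
w_{t,j}-w_{t,i}=(1-e^{-\eta})w_{t,j}\ge(1-e^{-\eta_0})/K .
\]
By the choice of $\tau$, the weighted training error of $g_j$ exceeds that of $g_i$. So every minimizer $g_j$ is least used, and $w_{t,j}\le1/K$. It satisfies Eqs.~\eqref{eq:unweighted} and~\eqref{eq:weighted}, and $\mathcal A$ returns it. This completes the induction. Each class thus has $r_{t,k}=0$ in at most $\lceil T/K\rceil$ rounds, and
\[
\mathrm{Regret}\le\lceil T/K\rceil\le2T/K\le\gamma T/2 .
\]

\emph{The error.} Each $h_t$, and hence $f$, is constant on each of the $K-1$ sets $[K]\times Z_i$. Some label $k$ is therefore predicted by $f$ on none of them. It follows that $R_{D_k}(f)\ge p$ and $\hat R_{S_k}(f)\ge p-\tau>\eps$.
\end{proof}

Theorem~\ref{theo:false} disproves Theorem~1 of~\cite{saito}, and shows that neither more rounds nor another rule for combining the votes can repair it. Ties are not the cause: if $T\equiv1\pmod K$, the vote has no ties and equals the most used $g_j$.

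It also disproves Theorem~2 of~\cite{saito}. That theorem bounds $U_D(\bar h)$ by
\[
1-\theta+\frac{2C}{\sqrt{n_{k^*}}}+3\sqrt{\frac{\ln(2/\delta)}{2n_{k^*}}},
\]
where $k^*$ is the worst class and $C/\sqrt m$ bounds the Rademacher complexity of $H$ on $m$ points. For our finite $H$ one may take $C=K|H|$, since $\mathbb E|\sum_i\sigma_ih(x_i)|\le K\sqrt m$ for each $h$. The claimed bound then tends to $1-\theta$ as $n\to\infty$, while $U_D(\bar h)\ge p>1-\theta$ with probability tending to $1$.

\subsection{Sharpness of the corrected bound}

\begin{theo}
\label{theo:sharp}
Let $\theta\in(0,1)$ and $\gamma\in(0,1/2)$, and let $p\in[1-\theta,1]$ be a rational with $p<(1+1/\gamma)(1-\theta)$. There are $K,S,H,T,\eta$ and a run of the algorithm in which every round satisfies Eqs.~\eqref{eq:unweighted} and~\eqref{eq:weighted}, the regret is at most $\gamma T/2$, and $\hat U_S(\bar h)=p$.
\end{theo}

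\begin{proof}
\emph{Parameters.} At $\beta=(1-\gamma)/2$, the ratio $(1/2-\beta)/(1-\beta)$ equals $\gamma/(1+\gamma)$. We can therefore choose $\beta$ with
\[
\frac12-\gamma<\beta<\frac{1-\gamma}2,\qquad p\,\frac{1/2-\beta}{1-\beta}<\eps,
\]
and then $\alpha>0$ with $\beta-\gamma/2<\alpha<1/2-\gamma$. For odd $T$, put $b=\lfloor\beta T\rfloor$, $K=\lceil b/\alpha\rceil$ and $d=(T+1)/2-b$. If $T$ is large enough, then $K>T$, $1\le d\le T-b$, and
\begin{equation}
\label{eq:params}
\frac bK<\frac12-\gamma,\quad \frac bT-\frac bK<\frac\gamma2,\quad q:=\frac{pd}{T-b}<\eps .
\end{equation}

\emph{Construction.} For $t\in[T]$, let $B_t\subset[T]$ consist of the residues of $(t-1)b+1,\ldots,tb$ modulo $T$. Each $k\in[T]$ lies in $B_t$ for exactly $b$ indices $t$.

Take disjoint nonempty sets $S_1,\ldots,S_K$ with union $X$. For $k\le T$, choose the size of $S_k$ so that a fraction $p$ of it can be divided into $T-b$ equal cells, and arrange these cells in a circle. Define $H=\{g_1,\ldots,g_T\}$ on such a class as follows. The $b$ hypotheses with $k\in B_t$ err on all the cells. Each of the other $T-b$ hypotheses errs on $d$ consecutive cells, with a different starting cell for each. Every wrong prediction is the label $K$. All remaining predictions, including those on the classes $k>T$, are correct.

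For $k\le T$, the error $\hat R_{S_k}(g_t)$ is $p$ if $k\in B_t$ and $q$ otherwise. Hence $\ell_k^\theta(g_t)=I(k\in B_t)$ for all $k\in[K]$. Writing $w(B)=\sum_{k\in B}w_k$, the weighted error of $g_t$ is
\[
q\,w([T])+(p-q)\,w(B_t).
\]

\emph{The run.} Suppose $h_u=g_u$ for all $u<t$. The counts $c_{t,k}$ then record the first $(t-1)b$ steps of the cyclic walk $1,2,\ldots,T,1,2,\ldots$. The next $b$ steps visit $b$ classes with the smallest counts in $[T]$. By Eq.~\eqref{eq:weights}, $B_t$ is a lightest $b$-element subset of $[T]$. So $g_t$ is a minimizer, and we take $h_t=g_t$. This defines a run for every $\eta>0$.

As $\eta\to0$, each $\bm w_t$ tends to the uniform vector, so $\bm w_t\cdot\bm\ell^\theta(h_t)=w_t(B_t)\to b/K$ and
\[
\mathrm{Regret}=b-\sum_tw_t(B_t)\to T\Bigl(\frac bT-\frac bK\Bigr).
\]
The unweighted loss is exactly $b/K$. By Eq.~\eqref{eq:params}, all the required inequalities hold for small $\eta$.

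\emph{The error.} Each point of each cell receives $b+d=(T+1)/2$ votes for the wrong label $K$, and all other points receive only correct votes. Hence $\hat U_S(\bar h)=p$.
\end{proof}

Thus, for $\theta\in(0,1)$ and $\gamma\in(0,1/2)$, the supremum of $\hat U_S(\bar h)$ over runs that satisfy Eq.~\eqref{eq:weighted} in each round and have regret at most $\gamma T/2$ is exactly
\[
\min\{1,\ (1+1/\gamma)(1-\theta)\}.
\]
In particular, these assumptions give no guarantee when $\theta<1/(1+\gamma)$.

Theorem~\ref{theo:sharp} uses a small step size, and stronger assumptions can give a better factor. For example, if the regret is at most $\rho T$ with $\rho<\gamma$, the proof of Theorem~\ref{theo:train} gives $|G_k|\ge(1/2+\gamma-\rho)T$ and the factor $1+1/(2(\gamma-\rho))$.

\section{Conclusion}
The bound $1-\theta$ stated in~\cite{saito} is false under its stated hypotheses. The regret argument shows that most voters do well on each class, and passing from the voters to the vote costs a factor $1+1/\gamma$. One pointwise inequality gives this factor for both the training and the generalization error. For the training error, it cannot be reduced without further assumptions.

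\end{document}
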